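\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Amax}{\bar{A}}
\newcommand{\Bmax}{\bar{B}}
\newcommand{\Bu}{\mathcal{B}}
\newcommand{\dy}{\,{\rm d}y}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Threshold control of end-user energy storage: a short proof for nonnegative prices and continuous concave rate limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A battery lets a consumer buy energy when it is cheap and use it when it is expensive. A theorem of van de Ven, Hegde, Massouli\'e and Salonidis says that a stationary policy with two thresholds minimizes the expected discounted bill. We give a short, self-contained proof for nonnegative prices (any bounded prices if the battery is lossless) and rate limits that are continuous and concave in the battery level. The proof uses no Bellman equation, value iteration or subdifferentials. Averaging two charging plans gives convexity, convexity gives the thresholds, and the largest regret of the threshold policy is at most the discount factor times itself. The original statement omits the two assumptions, and we show by example that it is false if either is dropped.
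\end{abstract}

\section{Introduction}\label{sec:intro}

Under dynamic pricing, the cost of a kilowatt-hour depends on when it is bought. A user who cannot move consumption to the cheap hours can still move purchases there by means of a battery. Deciding how much to store is not easy: future prices and demands are random, conversion wastes energy, and the battery fills and empties at a limited rate.

Van de Ven, Hegde, Massouli\'e and Salonidis~\cite{VHMS13} studied this problem with Markovian prices and demands and an infinite discounted horizon. Their main result~\cite[Theorem~1]{VHMS13} is that two thresholds describe an optimal policy. The user charges towards the lower one, discharges towards the upper one, and leaves the battery alone in between. Their proof takes the Bellman equation and the convergence of value iteration from the general theory~\cite{BS96}. It shows by induction on the horizon that the cost function is convex and monotone, and then examines a subdifferential in five cases.

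In this paper we prove the theorem directly, in three steps.
\begin{enumerate}
\item The average of two feasible plans is feasible, so the least expected future cost is convex in the battery level.
\item The objective in one slot is the maximum of two convex functions. It falls until the median of the current level and the two thresholds, and rises afterwards.
\item The largest amount $\Delta$ by which any plan beats the threshold policy satisfies $\Delta\le\alpha\Delta$, where $\alpha<1$ is the discount factor.
\end{enumerate}
Only elementary facts about integration and about convex functions on an interval are used.

We assume that prices are nonnegative or the battery is lossless, and that the rate limits are continuous and concave in the battery level (slightly less suffices). These assumptions are not listed in~\cite{VHMS13}, but the argument there relies on them. It takes the per-slot cost to be convex, which is equivalent to the first. It also treats the Bellman operator as an infimal convolution, which is justified for constant limits, a special case of the second. For arbitrary prices or arbitrary limits the statement is false, as we show in Section~\ref{sec:assumptions}.

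Two-threshold rules go back at least to the cash balance model of Eppen and Fama~\cite{EF69}. Secomandi~\cite{Secomandi10} obtained one for commodity storage with constant rate limits. B\"auerle and Riess~\cite[Theorem~3.3]{BR16} extended it to monotone concave limits; theirs is the result closest to ours, and the concavity assumption comes from it. The shortest earlier argument we know is that of Cruise and Zachary~\cite[Propositions~2 and~3]{CZ15}, for constant limits. The proofs in~\cite{Secomandi10,BR16,CZ15} have a finite horizon. They carry convexity through the Bellman recursion and then treat three ranges of the storage level. The recent result of B\"auerle and D\"ottling~\cite{BD26} on heat storage also proceeds by backward induction. Harsha and Dahleh~\cite{HD15} treat average costs.

To reach the theorem of~\cite{VHMS13} along the inductive route, one must also pass to the infinite horizon, establish the Bellman equation there, and verify that its minimizer is an optimal policy. Steps 1 and 3 replace both the induction and these further arguments. What makes this possible is that we define the future cost with the infimum \emph{outside} the expectation over the next state. Nearly optimal plans for different states then never have to be selected and pasted together.

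Several ingredients are borrowed. The description of the thresholds as minimizers, the argument that orders them, and the nearest-point reading of the policy are found in~\cite{Secomandi10,BR16,CZ15}. Averaging policies is a standard device in convex control; see~\cite{BKP16} for a direct argument of this kind for storage. Step 3 is a form of Blackwell's contraction estimate~\cite{Blackwell65}, and resembles the loss bound for greedy policies in~\cite{SY94}. Our contribution is their combination into a proof that needs no dynamic programming theory, the short form of step 2, and the results of Section~\ref{sec:assumptions}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:structure} states the theorem with its two lemmas. Section~\ref{sec:assumptions} examines the assumptions. Section~\ref{sec:outlook} lists some extensions, and Section~\ref{sec:conclusions} concludes. The proofs are collected in the appendix.

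\section{Model}\label{sec:model}

We work in the model of~\cite{VHMS13}. The external state $X(t)$, $t=0,1,\dots$, records price, demand and any modulating variables. It is a Markov chain on a standard Borel space $\Omega$, with a jointly measurable transition density $f_x(y)$ relative to a $\sigma$-finite measure ${\rm d}y$. This includes every chain on a countable set. The price $p(x)$ and the demand $d(x)\ge0$ are bounded and measurable.

The battery level $B(t)$ lies in $\Bu=[0,\Bmax]$, where $0<\Bmax<\infty$. The efficiencies are $\eta_c,\eta_d\in(0,1]$ and the rate limits are $\Amax_c,\Amax_d:\Bu\to[0,\infty]$. After observing $X(t)$, the user buys $A_1(t)$ for immediate use, buys $A_2(t)$ for the battery, and withdraws $A_3(t)$ from it. These amounts are nonnegative and satisfy
\begin{gather*}
A_1(t)+\eta_dA_3(t)=d(X(t)),\\
A_2(t)\le\Amax_c(B(t)),\qquad A_3(t)\le\Amax_d(B(t)),\\
B(t+1)=B(t)+\eta_cA_2(t)-A_3(t)\in\Bu.
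\end{gather*}
The bill for slot $t$ is $g(t)=(A_1(t)+A_2(t))\,p(X(t))$. For a given $0<\alpha<1$, the problem is
\begin{equation}\label{eqn:problem}
\min\ \mathbb{E}\sum_{t=0}^\infty\alpha^tg(t)
\end{equation}
over all policies, including randomized and history-dependent ones. We call a policy \emph{optimal} if it attains the minimum from every initial state and level.

From level $b$ in state $x$, the reachable levels form the interval $U_x(b)=[U_x^-(b),U_x^+(b)]$, which contains $b$. Here\footnote{The control set displayed in~\cite{VHMS13} omits the factors $\eta_d$ and $\eta_c$. Our proof of Theorem~\ref{thm:optimal} applies to that version without change.}
\begin{align*}
U_x^-(b)&=\max\{0,\ b-d(x)/\eta_d,\ b-\Amax_d(b)\},\\
U_x^+(b)&=\min\{\Bmax,\ b+\eta_c\Amax_c(b)\}.
\end{align*}
Raising the level by one unit costs $u_x=p(x)/\eta_c$, and lowering it by one unit saves $v_x=\eta_dp(x)$. Our assumptions are that, for every $x\in\Omega$:
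\begin{itemize}
\item[(A1)] $u_x\ge v_x$, that is, $p(x)\ge0$ or $\eta_c=\eta_d=1$;
\item[(A2)] $U_x^-$ is convex, $U_x^+$ is concave, and both are continuous on $\Bu$.
\end{itemize}
Condition (A2) holds whenever each rate limit is either absent or continuous and concave, for instance constant.

The next level can serve as the only decision variable. Write $\delta=\eta_cA_2-A_3$ for the change of level in a slot with state $x$. Eliminating $A_1$ gives
\begin{align*}
g-p(x)d(x)&=u_x\delta+(u_x-v_x)A_3\\
&=v_x\delta+(u_x-v_x)\eta_cA_2.
\end{align*}
By (A1), the bill is therefore at least
\begin{equation}\label{eqn:gamma}
\gamma_x(\delta)=p(x)d(x)+\max\{u_x\delta,\ v_x\delta\},
\end{equation}
with equality if $A_2A_3=0$. Each level in $U_x(b)$ can be reached with $A_2A_3=0$, and we take it to be reached in that way.

Accordingly, a \emph{plan from $b$} is a sequence $\pi=(B(t))_{t\ge0}$ with $B(0)=b$, in which $B(t+1)$ is a measurable function of $X(0),\dots,X(t)$ with values in $U_{X(t)}(B(t))$. Let $\Pi(b)$ be the set of these plans; it contains the constant plan. The cost of $\pi$ when $X(0)=x$ is
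\begin{equation*}
C_x(\pi)=\mathbb{E}_x\sum_{t=0}^\infty\alpha^t\gamma_{X(t)}\big(B(t+1)-B(t)\big).
\end{equation*}
It is measurable in $x$, and $|C_x(\pi)|\le K$ for a single constant $K$. Once its random choices are fixed, any policy yields a plan that costs no more. So in~\eqref{eqn:problem} it is enough to compete with plans.

Suppose that $\pi\in\Pi(b)$ chooses $B(1)=\beta$ when $X(0)=x$. Fixing $X(0)=x$ and deleting slot $0$ leaves a plan $\pi^x\in\Pi(\beta)$, and the Markov property gives
\begin{equation}\label{eqn:markov}
C_x(\pi)=\gamma_x(\beta-b)+\alpha\int f_x(y)\,C_y(\pi^x)\dy.
\end{equation}

\section{The structure of the optimal policy}\label{sec:structure}

Throughout this section we assume (A1) and (A2). Given thresholds $\beta_x^-\le\beta_x^+$ in $\Bu$, the \emph{threshold policy} moves from level $b$ in state $x$ to
\begin{equation}\label{eqn:policy}
\beta_x^*(b)=\begin{cases}
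\min\{\beta_x^-,U_x^+(b)\}, & b\le\beta_x^-,\\
\max\{\beta_x^+,U_x^-(b)\}, & b\ge\beta_x^+,\\
b, & \text{otherwise}.
\end{cases}
\end{equation}
Since $b\in U_x(b)$, this is the point of $U_x(b)$ nearest to the median of $\beta_x^-$, $b$ and $\beta_x^+$.

To find the thresholds, consider the least expected future cost of leaving state $x$ at level $\beta$,
\begin{equation}\label{eqn:V}
V_x(\beta)=\inf_{\pi\in\Pi(\beta)}\int f_x(y)\,C_y(\pi)\dy.
\end{equation}
Averaging two plans gives the first lemma.

\begin{lemma}\label{lem:convex}
The function $V_x$ is convex on $\Bu$.
\end{lemma}

A bounded convex function on $\Bu$ is continuous except for possible upward jumps at the two endpoints. Let $G_x$ be $V_x$ with these jumps removed. Then $G_x$ is convex and continuous, $G_x\le V_x$, and $G_x=V_x$ on $(0,\Bmax)$. We choose
\begin{equation}\label{eqn:thresholds}
\begin{split}
\beta_x^-&\in\operatorname*{arg\,min}_{\beta\in\Bu}\ \{u_x\beta+\alpha G_x(\beta)\},\\
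\beta_x^+&\in\operatorname*{arg\,min}_{\beta\in\Bu}\ \{v_x\beta+\alpha G_x(\beta)\}.
\end{split}
\end{equation}
The second lemma concerns a single slot, and follows from the maximum in~\eqref{eqn:gamma}.

\begin{lemma}\label{lem:slot}
The smallest minimizers in~\eqref{eqn:thresholds} satisfy $\beta_x^-\le\beta_x^+$. For any minimizers in this order and any $b\in\Bu$, the level $\beta_x^*(b)$ minimizes $\gamma_x(\beta-b)+\alpha G_x(\beta)$ over $\beta\in U_x(b)$.
\end{lemma}

This brings us to the main result.

\begin{theorem}\label{thm:optimal}
Under (A1) and (A2), problem~\eqref{eqn:problem} has a stationary optimal policy of the form~\eqref{eqn:policy}. More precisely, \eqref{eqn:policy} is optimal for every measurable choice of thresholds $\beta_x^-\le\beta_x^+$ in~\eqref{eqn:thresholds}, and the smallest minimizers are such a choice.
\end{theorem}

The idea of the proof is that, by Lemma~\ref{lem:slot}, a competing plan gains nothing from its first decision. Whatever it gains must come from later slots, and is therefore discounted by $\alpha$.

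For a lossless battery $u_x=v_x$, so the two problems in~\eqref{eqn:thresholds} are the same. This gives~\cite[Corollary~1]{VHMS13}.

\begin{corollary}
If $\eta_c=\eta_d=1$ and (A2) holds, then a policy~\eqref{eqn:policy} with $\beta_x^-=\beta_x^+$ is optimal.
\end{corollary}

\section{The role of the assumptions}\label{sec:assumptions}

Nothing in this section is needed for Theorem~\ref{thm:optimal}. Its purpose is to show that (A1) and (A2) cannot be deleted. For a natural class of batteries, concavity is exactly the right condition. We write $U^+$ for $U_x^+$, which does not depend on $x$.

\begin{proposition}\label{pro:concave}
Let $\Amax_d\equiv\infty$, and let $\Amax_c$ be continuous on $\Bu$ and positive on $[0,\Bmax)$. An optimal policy of the form~\eqref{eqn:policy} exists for every price and demand process with $p\ge0$ if and only if $U^+$ is concave.
\end{proposition}

For instance, the threshold structure fails for a lossless battery with $\Bmax=1$, no discharge limit, and the smooth decreasing limit $\Amax_c(b)=(1-b)^2/2$, since then $U^+(b)=(1+b^2)/2$.

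The next two examples concern the sign of the price and continuity. In both, price and demand are deterministic and vanish from slot $2$ on. They are verified in Appendix~\ref{sec:details}.

\begin{example}\label{exa:negative}
Let $\Bmax=1$, $\eta_c=1$, $\eta_d=1/3$ and $\alpha=2/3$, with no rate limits. In slots $0$ and $1$ let $(d,p)=(1,-1)$. Then (A2) holds, but no policy of the form~\eqref{eqn:policy} is optimal. For a general study of storage under negative prices, see~\cite{ZSSS16}.
\end{example}

\begin{example}\label{exa:jump}
Take a lossless battery with $\Bmax=1$ and no charging limit. Let $\Amax_d(b)=1$ for $b<1$ and $\Amax_d(1)=0$, which is concave but not continuous. Let $(d,p)$ be $(0,0)$ in slot $0$ and $(1,1)$ in slot $1$. Then no optimal policy exists.
\end{example}

\section{Extensions \& Outlook}\label{sec:outlook}

The proof of Theorem~\ref{thm:optimal} uses two features of the battery. The per-slot cost has the form~\eqref{eqn:gamma} with bounded measurable $u_x\ge v_x$. The control set is a subinterval of $\Bu$ containing $b$, with endpoints that are measurable in $x$ and satisfy (A2). As long as these hold, the efficiencies and rate limits may also depend on the external state. Selling to the grid at price $p(x)$ is covered by removing the term $b-d(x)/\eta_d$ from $U_x^-(b)$, and the demand may then be negative to represent local generation.

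A fixed cost per battery operation makes the per-slot cost non-convex and is outside our argument. We also leave open which pairs of limits $(\Amax_c,\Amax_d)$ guarantee the threshold structure when the discharge limit is finite.

\section{Conclusions}\label{sec:conclusions}

Under (A1) and (A2), the optimality of a two-threshold storage policy follows from an average, a median and the inequality $\Delta\le\alpha\Delta$. The argument works on the infinite horizon from the start, and it yields the existence of an optimal policy together with its form. If either assumption is dropped, the conclusion can fail.

\appendix

\subsection{Proof of Lemma~\ref{lem:convex}}

\begin{IEEEproof}
Let $\pi\in\Pi(b)$, $\pi'\in\Pi(b')$ and $0\le\lambda\le1$, and form $\lambda\pi+(1-\lambda)\pi'$ along each history. By (A2) this is a plan from $\lambda b+(1-\lambda)b'$. As the per-slot cost~\eqref{eqn:gamma} is convex, its cost from any state $y$ is at most $\lambda C_y(\pi)+(1-\lambda)C_y(\pi')$. Integrate against $f_x$ and take the infimum over $\pi$ and $\pi'$.
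\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:slot}}

\begin{IEEEproof}
Fix $b$, drop the subscript $x$, and put $h_s(\beta)=s(\beta-b)+\alpha G(\beta)$. The functions $h_u$ and $h_v$ are convex, with minima at $\beta^-$ and $\beta^+$. Since $h_u-h_v$ is non-decreasing, $h_u(\beta)\ge h_u(\beta^+)$ for all $\beta\ge\beta^+$. So the smallest minimizer of $h_u$ is at most $\beta^+$.

Now let $\beta^-\le\beta^+$. Up to a constant, the objective is $H=\max\{h_u,h_v\}$. It is non-increasing on $[0,\beta^-]$, where $h_u$ and $h_v$ both are, and on $[0,\min\{b,\beta^+\}]$, where it equals $h_v$. The longer of these two intervals is $[0,m]$, where $m$ is the median of $\beta^-$, $b$ and $\beta^+$. Symmetrically, $H$ is non-decreasing on $[\beta^+,\Bmax]$ and on $[\max\{b,\beta^-\},\Bmax]$, hence on $[m,\Bmax]$. So $H$ is minimized over $U(b)$ by the point nearest to $m$, which is $\beta^*(b)$.
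\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

\begin{IEEEproof}
Take measurable thresholds $\beta_x^-\le\beta_x^+$ as in~\eqref{eqn:thresholds}. Let $J_x(b)$ be the cost of following~\eqref{eqn:policy} from state $x$ and level $b$, and let
\begin{equation*}
\Delta=\sup\{J_x(b)-C_x(\pi):\ x\in\Omega,\ b\in\Bu,\ \pi\in\Pi(b)\}.
\end{equation*}
Then $0\le\Delta\le2K$, and we must show that $\Delta=0$.

Integrate $J_y(\beta)\le C_y(\pi)+\Delta$ against $f_x$ and take the infimum over $\pi\in\Pi(\beta)$. For $0<\beta<\Bmax$ this gives
\begin{equation}\label{eqn:future}
\int f_x(y)\,J_y(\beta)\dy\le G_x(\beta)+\Delta.
\end{equation}
Each map $\beta_y^*$ is continuous by (A2), so the left side is continuous in $\beta$ by dominated convergence. Hence~\eqref{eqn:future} holds at the endpoints too.

Now take any $x$, $b$ and $\pi\in\Pi(b)$. Let $\beta$ be the first decision of $\pi$ in state $x$, and write $\beta^*=\beta_x^*(b)$. Then
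\begin{align}
J_x(b)&=\gamma_x(\beta^*-b)+\alpha\int f_x(y)\,J_y(\beta^*)\dy\nonumber\\
&\le\gamma_x(\beta^*-b)+\alpha G_x(\beta^*)+\alpha\Delta\nonumber\\
&\le\gamma_x(\beta-b)+\alpha G_x(\beta)+\alpha\Delta\nonumber\\
&\le C_x(\pi)+\alpha\Delta.\label{eqn:chain}
\end{align}
The first line is~\eqref{eqn:markov} for the threshold policy, the second is~\eqref{eqn:future}, and the third is Lemma~\ref{lem:slot}. The last follows from $G_x\le V_x$, \eqref{eqn:V} and~\eqref{eqn:markov}. Thus $\Delta\le\alpha\Delta$, and so $\Delta=0$.

It remains to check that the smallest minimizers are measurable, which is automatic for countable $\Omega$. The right side of~\eqref{eqn:V} is a $K$-Lipschitz function of $f_x\in L^1({\rm d}y)$. The map $x\mapsto f_x$ is Borel, because $L^1({\rm d}y)$ is separable and $\|f_x-\varphi\|_1$ is measurable in $x$ for each $\varphi$. So $V_x(\beta)$, and with it $G_x(\beta)$, is measurable in $x$. Finally, the smallest minimizer of a continuous function on $\Bu$ is at most $a$ exactly when its infima over $[0,a]$ and over $\Bu$ agree, and both can be taken over countable dense sets.
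\end{IEEEproof}

\begin{remark}
It follows that $G_x(\beta)=\int f_x(y)J_y(\beta)\dy$ with $J$ the optimal cost, so~\eqref{eqn:thresholds} gives the same ranges of thresholds as~\cite[Remark~1]{VHMS13}. Ties can produce other optimal policies; if $p\equiv0$, every policy is optimal. If both minimizers in~\eqref{eqn:thresholds} are unique, however, the monotonicity of $H$ in Lemma~\ref{lem:slot} is strict. Then~\eqref{eqn:chain} with $\Delta=0$ shows that $\beta_x^*(b)$ is the only optimal next level in state $x$.
\end{remark}

\subsection{Proof of Proposition~\ref{pro:concave}}

\begin{IEEEproof}
If $U^+$ is concave, then Theorem~\ref{thm:optimal} applies. Suppose that it is not. For $s\ge0$, let $(d,p)$ take the values
\begin{equation*}
(0,\alpha^2\eta_c\eta_ds),\qquad(0,0),\qquad(\Bmax,1)
\end{equation*}
in slots $0$, $1$, $2$, and $(0,0)$ afterwards. The external state is the slot number, capped at $3$. It is best to charge as far as possible in slot $1$ and to empty the battery in slot $2$. Moving from $b$ to $\beta$ in slot $0$ therefore leads to a least total cost of
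\begin{equation*}
\alpha^2\eta_ds(\beta-b)+\alpha^2\big(\Bmax-\eta_dU^+(\beta)\big).
\end{equation*}
So an optimal first decision must minimize $w_s(\beta)=s\beta-U^+(\beta)$ over $[b,U^+(b)]$.

Let $(a,a')$ be a maximal interval on which $U^+$ lies strictly below its least concave majorant, and let $c\in(a,a')$. The majorant is affine on $[a,a']$ and meets $U^+$ at both ends. Its slope $s_0$ there is nonnegative, because $U^+$ is largest at $\Bmax$. Hence $a$ and $a'$ minimize $w_{s_0}$ over $\Bu$, while $c$ does not. For $s$ slightly larger than $s_0$ we obtain
\begin{equation*}
w_s(\beta)>w_s(a)\ \text{ for all }\beta>a,\qquad w_s(c)>w_s(a').
\end{equation*}

Suppose that a policy~\eqref{eqn:policy} is optimal for this $s$. By the first inequality it stays idle at level $a$ in slot $0$. Since $U^+(a)>a$, its lower threshold in that slot is at most $a$. There is no demand in slot $0$, so the policy also stays idle at every level above $a$. Let $b$ be the largest maximizer of $w_s$ on $[c,a']$. By the second inequality $b<a'$, and $w_s$ is strictly smaller on $(b,a']$. Since $U^+(b)>b$, staying idle at $b$ is not optimal, a contradiction.
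\end{IEEEproof}

\subsection{Details of Examples~\ref{exa:negative} and~\ref{exa:jump}}\label{sec:details}

In Example~\ref{exa:negative}, it suffices to show that no threshold policy is optimal among the policies that never charge and discharge in the same slot. Within this class it is best to fill the battery in slot $1$. With $z^+=\max\{z,0\}$, a first move from $b$ to $\beta\in[0,1]$ then gives the total cost
\begin{equation*}
-1-(\beta-b)^++\tfrac13(b-\beta)^+-\tfrac23(2-\beta).
\end{equation*}
For $b=0$ this is $-7/3-\beta/3$, which forces $\beta=1$ and hence $\beta^-=\beta^+=1$. The policy~\eqref{eqn:policy} then stays idle at $b=1$. But for $b=1$ the cost is $-2+\beta/3$, which forces $\beta=0$.

In Example~\ref{exa:jump}, start with an empty battery and charge it to $\beta$ in slot $0$. The least total cost is $\alpha(1-\beta)$ if $\beta<1$, and $\alpha$ if $\beta=1$. The infimum $0$ is not attained.

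\end{document}
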